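# The Dynamic Feature-based Newsvendor with Dependent Features Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-period inventory control with features and demands that may depend on the entire past. We assume only that the optimal order-up-to level is linear in $d$ features. For one period, such a rule can be learned by linear programming. For many periods, we show that the statistical query complexity is quasi-polynomial and not polynomial. For any convex cost and any fixed discount factor, we give an algorithm that learns an $\epsilon$-optimal policy in time $(d/\epsilon)^{O(\log^3(1/\epsilon))}$ when the coefficients are polynomially bounded. It uses no demand model and no value function class. Conversely, for the ordinary newsvendor cost, reaching $\epsilon=1/d$ has statistical query complexity $d^{\Omega(\log d/\log\log d)}$, although polynomially many trajectories contain enough information.

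## 1. Introduction

The feature-based newsvendor owes much of its appeal to tractability. The best linear ordering rule solves a linear program, and no demand distribution has to be estimated (Ban & Rudin 2019).

Xu, Chen & Chen (2023) brought features into the multi-period problem with backlogging. Their feature-demand pairs are i.i.d., so the features can be averaged out of the value function. This is the source of the computational savings of their Contextual Value Iteration. They leave non-Markovian features for future work.

Weather, prices and economic indicators are correlated over time, and then the value function depends on the whole history. The optimal decision, however, is still described by one order-up-to level per period. This suggests the dynamic version of Ban and Rudin's question: *if the optimal level is linear in the features, can a near-optimal policy be learned efficiently?*

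We answer this question with two theorems.

- **It can be learned in quasi-polynomial time** (Theorem 5.2). This holds for every convex cost and every feature-demand process. No stationarity, mixing, density or covariance condition is needed.
- **It cannot be learned in polynomial time by statistical queries** (Theorem 5.3). This holds for one product, zero lead time, equal holding and backlogging costs, and a discount factor as small as $1/2$.

Thus carrying inventory under dependent features creates a computational barrier that the static problem does not have, and the barrier has quasi-polynomial height.

## 2. Related Works

The statistical side is comparatively well understood. For finite systems with known dynamics and i.i.d. contexts, Pla et al. (2026) obtain the minimax sample complexity up to logarithms. For dependent data, policies can be evaluated on recorded trajectories, so empirical risk minimization generalizes (Madeka et al. 2022, Xie et al. 2024). These bounds do not say how to solve the resulting nonconvex problem.

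Global convergence of policy gradient methods is known under closure conditions on the policy class (Bhandari & Russo 2024). It is also known for Markov-modulated demand with a separate level for each exogenous state (Chen et al. 2024). Linearity of the optimal level implies neither condition. We know of no earlier quasi-polynomial algorithm, and no superpolynomial lower bound, under this assumption alone.

Computational gaps are known for general reinforcement learning with linear optimal values (Kane et al. 2022, 2023). Those constructions make the agent search an exponentially large state space. Here the controlled state is one number, the control problem is convex, and no exploration is needed.

Our algorithm uses approachability (Blackwell 1956) to enforce conditions in the spirit of decision calibration and low-degree multicalibration (Zhao et al. 2021, Gopalan et al. 2022). Combining localization with polynomial approximation is an idea of Daniely (2015). Our lower bound follows the moment-matching method (Diakonikolas et al. 2017), with an averaging step similar to that of Diakonikolas et al. (2023). It prescribes optimal levels through a discrete form of the representation of Bank & El Karoui (2004). The main new ingredients are Lemmas A.1 and B.1.

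Section 3 gives the model, Section 4 the algorithm, and Section 5 the theorems. Section 6 concludes, and the appendices contain the proofs.

## 3. Problem Setting

Let $(\mathcal F_t)_{t\ge0}$ be the seller's exogenous information. The feature $X_t\in\mathbb R^d$ is $\mathcal F_t$-measurable, and the bounded demand $D_t\ge0$ is $\mathcal F_{t+1}$-measurable. Their joint law is arbitrary and unknown.

In period $t$ the seller clears any backlog and raises the inventory from $Y_t$ to $Z_t\in[Y_t^+,1]$, where storage capacity is normalized to one. Then $Y_{t+1}=Z_t-D_t$. The cost is $c(Z_t-Y_t)+q(Y_{t+1})$ for a known convex $q$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

Up to a term that no policy affects, the total cost is
$$\mathbb E\sum_{t\ge0}\gamma^t\ell_t(Z_t),\qquad \ell_t(z)=(1-\gamma)cz+q(z-D_t)-q(-D_t).\tag{1}$$
We scale costs so that $\ell_t$ is 1-Lipschitz on $[0,1]$. By contraction, the Bellman equations
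$$Q_t(z)=\mathbb E[\ell_t(z)+\gamma V_{t+1}(z-D_t)\mid\mathcal F_t],\qquad V_t(y)=\min_{z\in[y^+,1]}Q_t(z)\tag{2}$$
have a unique bounded solution, which is convex and $H$-Lipschitz.

Any minimizer $S_t^*$ of $Q_t$ is an *optimal level*: the policy $Z_t=\max(Y_t,S_t^*)$ is optimal. Telescoping (2), the excess cost of any policy is
$$\mathbb E\sum_{t\ge0}\gamma^tA_t,\qquad A_t=Q_t(Z_t)-V_t(Y_t)\in[0,H].\tag{3}$$

The learner receives independent trajectories of $(X_t,D_t)$. In the *statistical query* (SQ) model (Kearns 1998), it instead submits functions $\psi$ of a trajectory with $|\psi|\le1$. It receives $\mathbb E\psi$ up to an adversarial error, bounded by the *tolerance*. This model covers methods that use data through averages, including gradient methods and standard convex optimization (Feldman et al. 2017).

## 4. Algorithm

The Calibrated Base-Stock (CBS) algorithm announces a level together with an interval on which it predicts the cost to be nearly flat. It learns to make these announcements correct under every low-degree polynomial reweighting of the features.

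**Parameters.** Fix $\epsilon\in(0,1)$ and put $\lambda=(1+\gamma)/2$. Let $T$ be the least integer with $H^2\lambda^T\le\epsilon/3$. For a large absolute constant $C_0$, set
$$\rho_t=H^2\lambda^{T-t},\quad k=\lceil C_0H^2\ln(H/\epsilon)\rceil,\quad N=\lceil6400Hk/\epsilon\rceil,\quad K=k(\lceil\log_2N\rceil+1).$$
Let $\mathcal Z=\{0,1/N,\dots,1\}$ and $\varphi_t=\bigotimes_{s\le t}\big((1,X_s)/\sqrt2\big)^{\otimes K}$.

**Reports.** A *report* is a triple $o=(l,z,u)\in\mathcal Z^3$ with $l\le z\le u$ and $l<u$. Let $\mathcal O$ be the set of reports. In period $t$, with $\tau=2\gamma\rho_{t+1}$, the report makes these claims about a function $f:\mathcal Z\to\mathbb R$:

- **(C1)** $f(z)\le f(z')$ for all $z'\in\mathcal Z$.
- **(C2)** $f(z')\le f(z)+\tau$ for all $z'\in\mathcal Z\cap(l,u)$.
- **(C3)** $f(l)\ge f(z)+\tau$ if $l>0$, and $f(u)\ge f(z)+\tau$ if $u<1$.

Write the claims as $h(f)\le0$ for $h\in\mathcal H_t(o)$. There are at most $4N$ of them. Each $h$ is affine and is unchanged when a constant is added to $f$.

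For a symmetric matrix $M$, let $M_+$ be its positive semidefinite part.

---

**Algorithm 1** Calibrated Base-Stock (CBS) Algorithm

Initialize matrices $M[o_0,\dots,o_t;h]=0$ for all $t<T$, all $o_s\in\mathcal O$ and all $h\in\mathcal H_t(o_t)$.

**for** $i=1,\dots,n$ **do**

1. Save the matrices and obtain a new trajectory of length $T$.
2. For $t=0,\dots,T-1$, compute
$$w(o,h)=\sum_{o_0,\dots,o_{t-1}}\Big(\prod_{s<t}\pi_s(o_s)\Big)\varphi_t^\top M_+[o_0,\dots,o_{t-1},o;h]\,\varphi_t,$$
and find a distribution $\pi_t$ on $\mathcal O$ such that
$$\sum_o\pi_t(o)\sum_{h\in\mathcal H_t(o)}w(o,h)h(f)\le0\quad\text{for all }f\in[-H,H]^{\mathcal Z}.\tag{4}$$
Draw $O_t\sim\pi_t$ independently, and let $\hat S_t$ be its middle entry.
3. For $t<T$ and $z\in\mathcal Z$, compute the rollout cost $C_t(z)=\sum_{s=t}^{T-1}\gamma^{s-t}\ell_s(Z_s)$, where $Z_t=z$ and $Z_{s+1}=\max(Z_s-D_s,\hat S_{s+1})$.
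4. Add $\big(\prod_{s\le t}\pi_s(o_s)\big)h(C_t)\,\varphi_t\varphi_t^\top$ to each $M[o_0,\dots,o_t;h]$.

**end for**

**Output** the matrices saved in a uniformly random round. The policy runs line 2 with them, orders up to $\hat S_t$ for $t<T$, and orders up to $0$ afterwards.

---

A solution of (4) always exists. Given $f$, take $z$ to minimize it. Take $l$ and $u$ to be the nearest points on each side where $f$ exceeds $f(z)+\tau$, or the endpoints if there are none. All claims of this report hold. Since $w\ge0$, the minimax theorem gives $\pi_t$, and a linear program finds it.

## 5. Analysis

**Assumption 5.1.** We have $\|X_t\|\le1$. For a known $\varrho\ge1$ and unknown vectors with $\|\theta_t\|\le\varrho$, the level $S_t^*=\theta_t^\top X_t\in[0,1]$ is optimal in every period.

**Theorem 5.2.** *Under Assumption 5.1, Algorithm 1 with $n=(\varrho N)^{O(KT)}$ returns a policy whose expected excess cost is at most $\epsilon$ from every initial inventory. Training and running the policy take*
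$$(d\varrho H/\epsilon)^{O(H^3\log^3(H/\epsilon))}$$
*arithmetic operations. There is an SQ implementation whose number of queries and inverse tolerance obey the same bound.*

**Theorem 5.3.** *Let $c=0$, $q(y)=|y|$ and $\gamma\in[1/2,1)$. There is an absolute constant $C$ such that the following holds for all large $d$ and all integers $1\le k\le\ln d$, with $\epsilon=(\ln d)^{-Ck}$. There is a finite family of processes, each satisfying Assumption 5.1 with $\varrho=d$ and $\theta_t$ independent of $t$, such that from $Y_0=0$:*

1. *Every conditional demand law is supported on $[0,1]$, and on $(0,1)$ it has a density between $\epsilon$ and $C$.*
2. *$H^2\epsilon^{-2}(\ln d)^C$ trajectories suffice to find an $\epsilon$-optimal policy with probability $0.9$.*
3. *For every randomized algorithm making at most $d^{k/8}$ queries of tolerance $d^{-k/8}$, there are a member of the family and a valid oracle for which its output has excess cost above $\epsilon$ with probability at least $0.9$.*

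**Remark:** Appendices A and B prove these theorems.

Take $k=\lfloor\ln d/(C\ln\ln d)\rfloor$ in Theorem 5.3. For fixed $\gamma$, $\varrho=d$ and accuracy $1/d$, the SQ complexity then lies between
$$d^{\Omega(\log d/\log\log d)}\quad\text{and}\quad d^{O(\log^3d)}.$$

Both bounds come from the way errors travel between periods. A rollout cost is the convex function $Q_t$ plus a nonconvex error caused by later mistakes. If choosing a level multiplies this error by more than $1/\gamma$, errors grow geometrically. Algorithm 1 holds the factor to $1+1/(2H)$. It only has to resolve $S_t^*$ relative to the width of the reported interval, which is why polylogarithmic degree suffices.

In the lower bound, every low-degree correlation that could reveal $\theta$ is cancelled by rare scenarios. Each cancellation leaves a smaller correlation one period later. What finally remains is too small for any query to detect.

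## 6. Conclusion

With dependent features, a linear optimal order-up-to level can be learned in quasi-polynomial time, and no SQ algorithm does so in polynomial time.

The two exponents do not match, and the upper one also grows with $H$. Algorithm 1 establishes a complexity bound and is not proposed for practical use. The lower bound concerns the SQ model and relies on dependence across periods, so it does not apply to the i.i.d. model of Xu et al. (2023).

## A. Proof of Theorem 5.2

All random variables refer to a uniformly random training round. Its trajectory is independent of the saved matrices, so this round also describes the output policy on a new trajectory.

Let $\mathbb E_t$ condition on the round, its saved matrices and $\mathcal F_t$. Given the matrices and the trajectory, the reports are independent, and $\pi_s$ depends only on $X_0,\dots,X_s$. Hence also conditioning on $O_0,\dots,O_t$ does not change the law of the future.

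**Step 1: Relating rollout costs to $Q_t$**

Start period $t$ with inventory $y$, use the levels $\hat S_t,\dots,\hat S_{T-1}$, and define
$$\mathcal R_t(y)=\mathbb E_t\Big[\sum_{s=t}^{T-1}\gamma^{s-t}A_s+\gamma^{T-t}\big(V_T(1)-V_T(Y_T)\big)\Big]\in[0,H^2].$$
By convexity, $A_s=Q_s(\max(Y_s,\hat S_s))-Q_s(\max(Y_s,S_s^*))$ is nonincreasing in $Y_s$. Each $Y_s$ is nondecreasing in $y$, and $V_T$ is nondecreasing. So $\mathcal R_t$ is nonincreasing. It is constant for $y\le0$.

Telescoping (2) shows that $\mathbb E_tC_t(z)$ equals, up to a term independent of $z$,
$$J_t(z)=\Delta_t(z)+r_t(z),\qquad\Delta_t(z)=Q_t(z)-Q_t(S_t^*),\qquad r_t(z)=\gamma\mathbb E_t\mathcal R_{t+1}(z-D_t).$$
The function $J_t$ is $H$-Lipschitz because $C_t$ is. Moreover,
$$0\le r_t(z)\le\bar r_t:=\gamma\mathbb E_t\mathcal R_{t+1}(0),\qquad0\le J_t\le H^2,\qquad\mathcal R_t(0)=\mathbb E_tJ_t(\hat S_t).\tag{5}$$

**Step 2: Verifying the claims under polynomial weights**

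A *weight of length $t$* is a random variable
$$W=\prod_{s<t}\mathbf 1\{O_s=o_s\}\,\psi_s(S_s^*),$$
where each $\psi_s$ is a polynomial of degree at most $2K$, nonnegative on $\mathbb R$ and at most $1$ on $[0,1]$. We show that every weight of length $t+1$ and every $h\in\mathcal H_t(o_t)$ satisfy
$$\mathbb E[W\,h(J_t)]\le(C\varrho)^{2KT}H^2\sqrt{N/n}\tag{6}$$
for an absolute constant $C$.

Fix $t$, and let $U$ denote an increment in line 4. Since $\|M_+\|_F$ is the distance from $M$ to the negative semidefinite cone,
$$\|(M+U)_+\|_F^2\le\|M_+\|_F^2+2\langle M_+,U\rangle+\|U\|_F^2.$$
Sum over $(o_0,\dots,o_t;h)$. The inner products have a nonpositive sum by (4) with $f=C_t$. Since $|h(C_t)|\le4H^2$, the last terms sum to at most $64NH^4$. So every final matrix has largest eigenvalue at most $8H^2\sqrt{Nn}$.

Each $\psi_s$ is a sum of two squares of polynomials of degree at most $K$, each bounded by $1$ on $[0,1]$. The coefficients of such polynomials have absolute sum $e^{O(K)}$. Hence $\prod_s\psi_s(S_s^*)$ is a sum of at most $2^T$ terms $\langle v,\varphi_t\rangle^2$ with $\|v\|\le(O(\varrho))^{KT}$. Apply the eigenvalue bound to each $v$, divide by $n$, and take expectations. This gives (6).

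For the SQ version, replace the increments by estimates of their conditional expectations, with total Frobenius error at most $n^{-1/2}$ per round. The joint norm of the positive parts grows by at most $\sqrt n$ more. The sum of the true expectations differs from the final matrices by at most $\sqrt n$. So (6) still holds.

**Step 3: Bounding the error added by one period**

Put $\Gamma=(4N)^{2K}$.

**Lemma A.1.** *Let $S\in[0,1]$ and $\bar r\ge0$ be random. Let $J=\Delta+r$ be a random $H$-Lipschitz function from $[0,1]$ to $[0,H^2]$, where $\Delta\ge0$ is convex, $\Delta(S)=0$ and $0\le r\le\bar r$. Fix $\rho\in[\epsilon/8,H^2]$ and a report $(l,z,u)$ with $\tau=2\rho$. Suppose that*
$$\mathbb E[\psi(S)h(J)]\le\frac1N,\qquad\mathbb E[\psi(S)\bar r]\le\rho\,\mathbb E\psi(S)+\frac1N\tag{7}$$
*for every claim $h$ of the report, and every polynomial $\psi\ge0$ on $\mathbb R$ of degree at most $2K$ with $\psi\le\Gamma$ on $[0,1]$. Then $\mathbb EJ(z)\le(1+\frac1{2H})\rho$.*

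*Proof.* Use the coordinate $y=(2S-l-u)/(u-l)$, which sends $[l,u]$ to $[-1,1]$. Note that $|y|\le2N$.

*(a) We show that $\mathbb Ey^{2k}\le6^{2k}$.* If $S>u$, then $\Delta(u)\le\Delta(z)$. Thus $J(u)-J(z)\le\bar r+H^2\mathbf 1\{y\le1\}$. When $u<1$, (C3) and (7) give
$$\rho\,\mathbb E\psi\le H^2\,\mathbb E[\psi\mathbf 1\{y\le1\}]+2/N.$$
When $u=1$ this inequality is trivial. The same argument applies at $l$. With $\Lambda=8H^2/\epsilon$, for either sign,
$$\mathbb E\psi\le\Lambda\big(\mathbb E[\psi\mathbf 1\{\pm y\le1\}]+\tfrac12\big).\tag{8}$$

Let $a_j=\mathbb Ey^{2jk}$ and suppose that $a_1>6^{2k}$. The ratios $\kappa_j=a_{j+1}/a_j$ are nondecreasing by Cauchy–Schwarz, and they are at most $(2N)^{2k}$. For $0\le j<\lceil\log_2N\rceil$, put
$$\sigma=(\kappa_j\kappa_{j+1})^{1/(4k)}\in[6,2N],\qquad\psi_\pm=y^{2jk}(\sigma\pm y)^{4k}.$$
Both polynomials are allowed in (7).

Since $(\sigma+|y|)^2\ge4\sigma|y|$, we have $\mathbb E(\psi_++\psi_-)\ge16^k\sigma^{2k}a_{j+1}$. On $\{\pm y\le1\}$ we have $|\sigma\pm y|\le\max(\sigma+1,|y|)$. Using $\sigma^{4k}a_j=a_{j+2}$ and $(7/6)^4<2$,
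$$\mathbb E[\psi_\pm\mathbf 1\{\pm y\le1\}]\le(\sigma+1)^{4k}a_j+a_{j+2}\le2^{k+1}a_{j+2}.$$
Add the two inequalities (8) and use $a_{j+2}\ge1$. This gives
$$8^k\sqrt{\kappa_j\kappa_{j+1}}\le5\Lambda\kappa_{j+1}.$$
As $4^k\ge5\Lambda$, we get $\kappa_{j+1}\ge4^k\kappa_j$. Iterating gives $\kappa_{\lceil\log_2N\rceil}>(6N)^{2k}$, a contradiction.

*(b) We compare $z$ with levels near $S$.* Put $\eta=1/(50H)$, $x=(y+12)/24$ and $\omega=(y/12)^{2k}$. By (a), $\mathbb E\omega\le4^{-k}$. For $0\le j\le2k$, let
$$B_j=\binom{2k}jx^j(1-x)^{2k-j},\qquad\psi_j=B_j+\omega,\qquad y_j=12(j/k-1).$$
If $|y|\le12$, the $B_j$ are binomial probabilities. Otherwise $\sum_j|B_j|=\omega$. So every $\psi_j$ is nonnegative on $\mathbb R$ and is allowed in (7). Also $\sum_j\psi_j=1+(2k+1)\omega$.

Let $z_j$ be the level with coordinate $y_j-\eta$ if $y_j\ge0$ and $y_j+\eta$ otherwise, clipped to $[0,1]$. Suppose that $|y_j-y|\le\eta$. If $y_j\ge0$, then $z_j$ lies between $l$ and $S$, and convexity gives
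$$\Delta(z_j)\le\frac{2\eta}{1-\eta}\Delta(l)\le3\eta J(l).$$
If $y_j<0$, the same holds with $u$ in place of $l$.

For $|y|\le12$, Hoeffding's inequality bounds the total of the $B_j$ with $|y_j-y|>\eta$ by $2e^{-k\eta^2/144}$. For $|y|>12$, we have $\sum_j\psi_j\le(2k+2)\omega$. In both cases,
$$\sum_j\psi_jJ(z_j)\le\bar r+3\eta\big(J(l)+J(u)\big)+H^2\big(2e^{-k\eta^2/144}+(2k+2)\omega\big).\tag{9}$$

Apply (C1) with weight $\psi_j$ at the grid point nearest $z_j$, and sum over $j$:
$$\mathbb EJ(z)\le\mathbb E\sum_j\psi_jJ(z_j)+(2k+1+2H)/N.$$
Each of $l$ and $u$ is within $1/N$ of a point of $(\mathcal Z\cap(l,u))\cup\{z\}$. So (C2) with $\psi=1$ bounds both $\mathbb EJ(l)$ and $\mathbb EJ(u)$ by $\mathbb EJ(z)+2\rho+(1+H)/N$. Combining these bounds with (7) and (9),
$$(1-6\eta)\,\mathbb EJ(z)\le(1+12\eta)\rho+\frac{2k+3+3H}N+H^2\big(2e^{-k\eta^2/144}+(2k+2)4^{-k}\big).$$
By the choice of $N$ and $k$, the last two terms are each at most $\eta\epsilon/16\le\eta\rho/2$. Finally, $(1+13\eta)/(1-6\eta)\le1+1/(2H)$. ∎

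**Step 4: Backward induction**

Let $\zeta_t=(\epsilon/3)(N\Gamma H^2|\mathcal O|)^{-t}$. Choose $n=(\varrho N)^{O(KT)}$ so that the right side of (6) is at most $\zeta_T$. We claim that
$$\mathbb E[W\mathcal R_t(0)]\le\rho_t\,\mathbb EW+\zeta_t\quad\text{for every weight }W\text{ of length }t.\tag{10}$$
This holds for $t=T$ because $\rho_T=H^2$. Suppose it holds for $t+1$. By (5),
$$\mathbb E[W\mathcal R_t(0)]=\sum_{o=(l,z,u)}\mathbb E[W\mathbf 1\{O_t=o\}J_t(z)].$$
Let $m_o=\mathbb E[W\mathbf 1\{O_t=o\}]$. The reports with $m_o<\zeta_t/(H^2|\mathcal O|)$ contribute at most $\zeta_t$ in total.

For any other report, use the probability measure with density $W\mathbf 1\{O_t=o\}/m_o$, and put $\rho=\gamma\rho_{t+1}$. This lies in $[\epsilon/8,H^2]$ because $\rho_0\ge\epsilon/4$. For $\psi$ as in Lemma A.1, the product $W\mathbf 1\{O_t=o\}\psi(S_t^*)/\Gamma$ is a weight of length $t+1$. So (6) and the induction hypothesis give (7), with error at most $\Gamma\zeta_{t+1}/m_o\le1/N$.

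By the lemma, this report contributes at most $(1+\frac1{2H})\gamma\rho_{t+1}m_o\le\rho_tm_o$. This proves (10).

Taking $t=0$ and using (3), the expected excess cost is at most
$$\mathbb E\mathcal R_0(0)+\gamma^TH^2\le\rho_0+\zeta_0+\epsilon/3\le\epsilon.$$
There are $N^{O(T)}$ matrices, each of dimension at most $(d+1)^{KT}$. Since $KT=O(H^3\log^3(H/\epsilon))$, the running time follows. ∎

## B. Proof of Theorem 5.3

Notation in this appendix is independent of Section 4. Set
$$\beta=\gamma/4,\quad T=\lceil\ln^3d\rceil,\quad R=256Tk^2,\quad B=4(R+T),\quad m=32R^2T^2,\quad d_0=\lfloor d/(3mT)\rfloor.$$
The numbers $T,R,B,m$ are $(\ln d)^{O(1)}$. We work with capacity $B$, and divide all inventory quantities by $B$ at the end.

**Step 1: Building a process with prescribed optimal levels**

A *scenario* consists of signs $\xi\in\{\pm1\}^{T\times m}$ and numbers $b_{t,j}\in[0,3]$ for $0\le t<T$ and $0\le j<B$. Define
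$$\bar s_t=R+T-t,\qquad\delta_t=\frac Rm\sum_i\xi_{t,i},\qquad s_t=\bar s_t+\delta_t\in(0,B/2),\qquad M_{t,u}=\max_{t\le v\le u}s_v.$$
Every integer in $[-R,R]$ is a possible value of $\delta_t$.

Fix a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[\frac14,\infty)$. For $\alpha\in(0,1)$ chosen in Step 3, let
$$\kappa_t(z)=\frac1{32B}\Big(\alpha z+\sum_jb_{t,j}\Phi(z-j-\tfrac12)\Big)\in[0,\tfrac18],\qquad0\le z\le B.$$
We call the $j$th summand a *bump* at $j+\frac12$. Put $c_t=\kappa_t+v_t$, where the constants $v_t$ are determined by
$$\sum_{u=t}^{T-1}\beta^uc_u(M_{t,u})=0\qquad(0\le t<T).\tag{11}$$
Subtracting consecutive equations gives
$$v_t=-\kappa_t(s_t)-\sum_{u>t}\beta^{u-t}\big[\kappa_u(M_{t,u})-\kappa_u(M_{t+1,u})\big]\in[-\tfrac16,0].$$

*Demands.* The process draws a scenario from a law $\nu$ chosen in Step 3, and starts in stage $0$. In stage $t$, demand has distribution function $(1+c_t)/2$ on $[0,B)$, with the remaining mass at $B$. Its atom at zero exceeds $1/4$.

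If $t<T-1$, the process advances to stage $t+1$ on a sub-event of $\{D_t=0\}$ of probability exactly $1/4$. In all other cases it enters a permanent *closing phase*, with i.i.d. demands uniform on $[0,B]$.

*Features.* Stage $t$ displays a sign vector $x_t$ with $m$ groups of $d_0$ coordinates. A secret $I$ picks one coordinate from each group of each stage. The coordinate picked from group $i$ equals $\xi_{t,i}$, and all others are independent uniform signs.

In stage $t$, the feature vector has $(1,x_t)$ in block $t$ and zeros elsewhere. One more coordinate indicates the closing phase. Pad to dimension $d$ and divide by $\sqrt d$. The family is indexed by $I$.

*Optimal levels.* Suppose first that the seller knows the scenario. In the closing phase the level $B/2$ is optimal, and the value is constant for $y\le B/2$. In stage $t$, the expected one-period cost has derivative $c_t$. Backward induction shows that, for $0<z<B/2$,
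$$Q_t'(z)=c_t(z)+\beta Q_{t+1}'(\max(z,s_{t+1})),\qquad Q_t'(s_t)=0.$$
The last term of the first identity is absent for $t=T-1$, and the second identity is (11).

So $s_t$ is optimal. This level is a linear function of the observed features, so it stays optimal when the scenario is hidden. After rescaling, its coefficient vector has norm at most $\sqrt{d(1+T+Tm)}\le d$. Thus Assumption 5.1 holds. Note also that $Q_0$ is $\alpha/(32B)$-strongly convex.

**Step 2: Cancelling low-degree correlations**

By (11),
$$G_t:=\sum_{u\ge t}\beta^uc_u(\bar s_t)=\sum_{u\ge t}\beta^u\big[\kappa_u(\bar s_t)-\kappa_u(M_{t,u})\big]=\frac{\alpha G_t^{\rm lin}+G_t^{\rm bump}}{32B},\tag{12}$$
where the two terms come from the two parts of $\kappa_u$. The first depends only on $\delta$. We have $|G_t^{\rm lin}|\le B\beta^t$ and $|G_t^{\rm bump}|\le4B$.

A *test* is a tuple $(P_t)_{t<T}$, where $P_t$ is a polynomial of total degree at most $k$ in $\delta_0,\dots,\delta_t$. For $x\in\mathbb R^{t+1}$, let $[x]$ be the linear functional that sends a test to $P_t(x)$. The *signature* of a scenario is the functional $\sum_tG_t^{\rm bump}[\delta_0,\dots,\delta_t]$.

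Call an integer *high* if it lies in $[0,R]$, and *low* if it lies in $[-R,-T]$. Let $\pi=(\pi_0,\dots,\pi_{t-1})$ be a word of high and low integers. Let $a\le t$ be the least index such that $\pi_a,\dots,\pi_{t-1}$ are all low. Define the *bracket of order $t$*
$$\langle\pi;y\rangle=[\pi,y]+\sum_{u=a}^{t-1}[\pi_0,\dots,\pi_u].$$
The *size* of a linear combination is the sum of the absolute values of its coefficients. Put $\Theta_0=(2(R+k)(T+1))^k$ and $\Theta=2TB\Theta_0$.

**Lemma B.1.** *For each $\delta^0\in[-R,R]^T$ there is a nonnegative measure $\mathcal A$ on scenarios with the following properties. Its mass is at most $\Theta$, it is supported on $b_{t,j}\in\{0,1\}$, and it is invariant under permuting signs within a stage. Its integrated signature is*
$$-\sum_tG_t^{\rm lin}(\delta^0)[\delta^0_0,\dots,\delta^0_t]+\mathcal E,$$
*where $\mathcal E$ is a combination of size at most $\Theta\beta^{T-1}$ of brackets with integer entries in $[-R,R]$.*

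*Proof.* *(a) Two scenarios.* Let $\delta$ consist of a word $\pi$ of length $t$, then an entry $e$, then zeros. Draw $\xi$ uniformly given $\delta$. Use a single unit bump, in stage $t$ at location $z$. By (12), $G_u^{\rm bump}=0$ for $u>t$, and for $u\le t$,
$$G_u^{\rm bump}=\beta^t\big(\mathbf 1\{\bar s_u>z\}-\mathbf 1\{M_{u,t}>z\}\big).$$

- Take $e=-1$ and $z=\bar s_t-\frac12$. The first indicator is always $1$, and the second is $1$ exactly when $u<a$. The signature is $+\beta^t\langle\pi;-1\rangle$.
- Take $e=T$ and $z=\bar s_a+\frac12$. The second indicator is always $1$, and the first is $1$ exactly when $u<a$. The signature is $-\beta^t\langle\pi;T\rangle$.

*(b) An identity.* Markov's inequality states that a polynomial $p$ of degree at most $k$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/L$ on an interval of length $L$. So on $[-R,T]$, the value of $p$ changes by at most $\|p\|_\infty/64$ over a distance $2T$. Every point of this interval is within $2T$ of a low integer. Hence, for $y,e\in[-T,T]$,
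$$|p(y)-p(e)|\le\tfrac1{32}\max_{x\text{ low}}|p(x)|.$$
The same argument on $[-T,R]$ applies to high integers. By duality there are coefficients $\lambda_x$ and $\lambda'_x$, each family of size at most $1/32$, such that every such $p$ satisfies
$$p(y)-p(e)=\sum_{x\text{ low}}\lambda_xp(x)=\sum_{x\text{ high}}\lambda'_xp(x).\tag{13}$$

By definition, $\langle\pi,x;0\rangle$ equals $[\pi,x,0]+\langle\pi;x\rangle$ for low $x$, and equals $[\pi,x,0]$ for high $x$. Apply (13) to $x\mapsto\langle\pi;x\rangle$ and to $x\mapsto[\pi,x,0]$. For $t\le T-2$ this gives
$$\langle\pi;y\rangle=\langle\pi;e\rangle+\sum_{x\text{ low}}\lambda_x\langle\pi,x;0\rangle-\sum_{x\text{ high}}\lambda'_x\langle\pi,x;0\rangle.\tag{14}$$

Given a term $w\langle\pi;y\rangle$, choose $e=-1$ if $w>0$ and $e=T$ otherwise. By (a) and (14), the term is the signature of a nonnegative measure of mass $|w|\beta^{-t}$, plus brackets of order $t+1$. Those brackets have size at most $|w|/16\le|w|\beta/2$.

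*(c) Iteration.* For polynomials of total degree at most $k$, Newton's formula reads $p(x)=\sum_{|\mathbf j|\le k}\binom x{\mathbf j}\Delta^{\mathbf j}p(0)$, with $\Delta$ the forward difference. It writes $[\delta_0^0,\dots,\delta_t^0]$ as a combination of size at most $\Theta_0$ of evaluations at points of $\{0,\dots,k\}^{t+1}$. These evaluations are brackets of order $t$, because their entries are high.

Thus the target functional has size at most $B\Theta_0\beta^t$ at order $t$. Apply (b) to all terms of orders $0,\dots,T-2$ in turn. The size $w_t$ that reaches order $t$ satisfies $w_t\le B\Theta_0\beta^t+\beta w_{t-1}/2$, so $w_t\le2B\Theta_0\beta^t$. The mass used is at most $\sum_tw_t\beta^{-t}\le\Theta$. The terms left at order $T-1$ form $-\mathcal E$. ∎

**Step 3: Choosing the law of the scenario**

For a set $A$ of sign positions, let $\chi_A=\prod_{(t,i)\in A}\xi_{t,i}$. Suppose that $\xi$ is uniform given $\delta$. By symmetrization (Minsky & Papert 1969), $\mathbb E[\chi_A\mid\delta]=p_A(\delta)$ for a polynomial $p_A$ of total degree at most $|A|$. It involves only the stages that $A$ meets, and $|p_A|\le1$ at all possible values of $\delta$.

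Set $\alpha=1/(2\Theta(mT+1)^k)$, so that $\alpha\ge(\ln d)^{-O(k)}$. Given $\delta^0$, take $\mathcal A$ from Lemma B.1. Define a second measure $\mathcal B$ on scenarios. Under $\mathcal B$, the signs have density $f$ relative to the uniform law, and $b$ is a function of the signs:
$$f=1-\alpha\sum_{|A|\le k}\mathcal A(\chi_A)\chi_A,\qquad f\,b_{t,j}=1-\alpha\sum_{|A|\le k}\mathcal A(b_{t,j}\chi_A)\chi_A.$$
Both right sides lie in $[\frac12,\frac32]$, so $b_{t,j}\in[0,3]$. Then $\nu_{\delta^0}=\alpha\mathcal A+\mathcal B$ is a probability law, invariant under permutations within stages. It satisfies
$$\mathbb E\chi_A=0,\qquad\mathbb E[b_{t,j}\chi_A]=0\qquad(1\le|A|\le k).\tag{15}$$

If all $|\delta_t|\le1/4$, then $M_{t,u}=s_t$, and every bump takes the same value at $s_t$ and $\bar s_t$. In that case $G^{\rm bump}=0$. By Hoeffding's inequality, the complementary event has $\mathcal B$-mass at most $3Te^{-T^2}$.

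Let $A$ lie in stages $0,\dots,t$, with $|A|\le k$. Apply Lemma B.1 to the test whose only nonzero entry is $P_t=p_A$. Each bracket in $\mathcal E$ has absolute value at most $1$ on this test. For large $d$,
$$\big|\nu_{\delta^0}(G_t^{\rm bump}\chi_A)+\alpha G_t^{\rm lin}(\delta^0)p_A(\delta^0)\big|\le\alpha\Theta\beta^{T-1}+12BTe^{-T^2}\le\beta^{T-1}.\tag{16}$$

Drawing $\delta$ from $\nu_{\delta^0}$ defines a Markov chain on the finite set of possible values of $\delta$. Let $\mu$ be a stationary law of this chain, and put
$$\nu=\sum_{\delta^0}\mu(\delta^0)\,\nu_{\delta^0}.$$
Under $\nu$, the vector $\delta$ has law $\mu$, equation (15) holds, and $\xi$ has density at least $1/2$. Averaging (16) over $\mu$ therefore gives $|\nu(G_t\chi_A)|\le\beta^{T-1}$.

By the definition of $G_t$, with $G_T=0$, the quantity $\beta^tv_t$ equals $G_t-G_{t+1}$ plus an affine function of $b$. So every $A$ in stages $0,\dots,t$ with $1\le|A|\le k$ satisfies
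$$4^{-t}|\nu(v_t\chi_A)|\le2\cdot4^{-t}\beta^{T-1-t}\le8\cdot4^{-T}.\tag{17}$$

**Step 4: Bounding the information in a query**

Fix a query $\psi$ and average out the closing demands. If the last stage visited is $t$, what remains is a function $\psi_t(x_0,\dots,x_t,D_t)$. Let $\hat\psi_t(\cdot,z)$ be its Fourier coefficients in the signs when $D_t=z$.

Given the scenario and arrival in stage $t$, let $\Lambda_t$ be the law of $D_t$ restricted to the event of not advancing. It is an affine function of $b$, plus atoms $v_t/2$ at $0$ and $-v_t/2$ at $B$. Put $\Lambda_{t,A}=\nu(\chi_A\Lambda_t)$. Stage $t$ is reached with probability $4^{-t}$ in every scenario, so
$$\mathbb E_I\psi=\sum_t4^{-t}\sum_A\int\hat\psi_t(I(A),z)\,\Lambda_{t,A}(dz).$$
Here $A$ ranges over sets of positions in stages $0,\dots,t$, and $I(A)$ is the corresponding set of secret coordinates. We split the sum by $|A|$.

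- The terms with $A=\emptyset$ sum to a number $\psi^\circ$ that does not depend on $I$.
- By (15) and (17), the terms with $1\le|A|\le k$ total at most $8T(mT+1)^k4^{-T}$ in absolute value.
- For $|A|=j>k$, use $|\Lambda_{t,A}|\le\Lambda_{t,\emptyset}$. A fixed set of $j$ coordinates lies in a uniformly random $I$ with probability at most $d_0^{-j}$. Cauchy–Schwarz and Parseval's identity give, for every $z$,
$$\operatorname*{avg}_I\sum_{|A|=j}|\hat\psi_t(I(A),z)|\le(mT/d_0)^{j/2}\le d^{-j/3}.$$

For large $d$, these bounds yield
$$\operatorname*{avg}_I|\mathbb E_I\psi-\psi^\circ|\le d^{-k/3}.\tag{18}$$

**Step 5: Obtaining the three statements**

Let the oracle answer $\psi^\circ$ whenever this is within tolerance, and answer truthfully otherwise. Fix the algorithm's random seed, and consider its run on the answers $\psi^\circ$. This run does not depend on $I$. By (18) and a union bound, it is the actual run for all but a fraction $d^{k/8}d^{k/8}d^{-k/3}=d^{-k/12}$ of secrets.

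Let $\bar z(x_0)\in[0,B]$ be the mean first-period level of the policy that this run outputs. By Parseval's identity, at most $(2mB/R)^2$ of its degree-one Fourier coefficients exceed $R/(2m)$ in absolute value. All but an $o(1)$ fraction of secrets avoid those coordinates.

For these secrets, compare with $s_0$, whose $m$ degree-one coefficients equal $R/m$. Under uniform signs we get $\mathbb E(\bar z-s_0)^2\ge R^2/(4m)$. The true law of $x_0$ has density at least $1/2$. By (3), strong convexity and Jensen's inequality, the excess cost after rescaling is at least
$$\frac1B\cdot\frac\alpha{64B}\cdot\frac{R^2}{8m}\ge(\ln d)^{-O(k)}.$$
Averaging over the seed proves statement 3 when $C$ is large enough.

After rescaling, the demand density in each stage lies between $\alpha/64$ and an absolute constant. It equals $1$ in the closing phase. These bounds survive averaging over the hidden scenario, which proves statement 1.

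Finally, there are $d_0^{mT}$ candidate linear rules, one for each secret, and one of them is optimal. Their discounted costs are bounded by $H$. By Hoeffding's inequality and a union bound, the empirically best rule on $O(H^2\epsilon^{-2}mT\ln d)$ trajectories is $\epsilon$-optimal with probability $0.9$. This proves statement 2. ∎
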